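# The Price of a Scalar Uplink: Minimax Regret of Federated LQR with a Few Bits per Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the regret of federated learning for the linear quadratic regulator (LQR) depends on the uplink. A fleet of $M$ agents, with similar unknown state matrices and a common unknown input matrix, runs for $T$ steps. Each agent may send $b$ bits in total. For every $M$ and $b$, we characterize the coefficient of $\sqrt{MT}$ in the local minimax regret, up to universal factors in the regret and in $b$. For large fleets, including fleets of identical agents, it is of order $n_u(\|\Gamma\|_F+\|\Gamma\|_*/\sqrt b)$, where $\Gamma$ is an explicit $n_x\times n_x$ matrix. Hence $\mathcal O(n_x)$ bits per agent give the order of regret of pooled data, whatever the horizon and the number of inputs $n_u$. With a single bit per agent, the coefficient tends to exactly $2n_u\|\Gamma\|_*$ as the fleet grows, against $2n_u\|\Gamma\|_F$ for pooled data. The lower bounds hold for all interactive protocols, and the matching algorithm uses only stabilizing gains.

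## I. Introduction

A controller learned on a running plant pays for every experiment it performs. For LQR with $n_x$ states and $n_u$ inputs, the cumulative excess cost over $T$ steps, or regret, is of order $\sqrt{n_u^2n_xT}$ up to logarithms [1], [2]. Optimal feedback hides part of the dynamics, so the learner has to depart from it deliberately.

A fleet of $M$ similar plants can share this *physical cost*. FedLQR divides the sampling effort among the agents [3], and multi-task adaptive control obtains regret bounds that improve with $M$ [4], [5]. These methods exchange real matrices, which creates a *communication cost*. Rostami, Talebi and Kia [6] cut the upload from $d=n_un_x$ real numbers per round to one. They prove linear convergence for identical agents when $M\gtrsim d\log d$, and later treat heterogeneous agents and unreliable links [7]. Their work raises a basic question. What does a short message cost in physical terms, and how short can it be before the benefit of the fleet is lost?

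Existing theory suggests two obstacles. In distributed Gaussian estimation, each machine needs about one bit per unknown parameter to match pooled data [8], [9], which here would mean $d$ bits. For a single plant with a remote controller, Han, Kostina and Hassibi [10] show that $\sqrt T$ regret needs $\Omega(d\log T)$ bits, and that $\mathcal O((n_x^2+d)\log T)$ bits suffice up to logarithms in the regret.

We show that neither obstacle applies to agents that choose their own inputs and keep their own data. We propose ProbeFedLQR and prove matching lower bounds for all protocols, model-free or model-based. Let $\Gamma=W^{1/2}PF\Sigma^{1/2}$, where $W$ is the noise covariance, $P$ the Riccati solution, $F$ the optimal closed loop and $\Sigma$ its state covariance. Write $\|\cdot\|_*$ for the nuclear norm.

**Theorem** (Regret versus bits, informal). *Write the local minimax regret of the fleet as $\rho\sqrt{MT}$ when each agent sends $b$ bits in total. If $Mb\gtrsim d\log(2n_u)$, then*
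$$\rho\asymp n_u\Big(\|\Gamma\|_F+\frac{\|\Gamma\|_*}{\sqrt b}\Big).$$
*For $b=1$ and $M\to\infty$, we have $\rho\to2n_u\|\Gamma\|_*$. With pooled data, $\rho=2n_u\|\Gamma\|_F$.* □

The critical message length is therefore the effective rank $\|\Gamma\|_*^2/\|\Gamma\|_F^2\le n_x$. Reducing a whole trajectory to one bit changes the Frobenius norm into the nuclear norm and costs nothing else. Theorem 1 also covers all smaller budgets. To our knowledge, these are the first matching bounds on regret versus communication for a fleet of LQR agents.

Three mechanisms produce the upper bound.

- An agent can put its excitation into a single input direction. This removes $n_u$ from the message length.
- A receiver already knows the leading digits of each parameter, so only residues need be sent. This removes $\log T$. The idea is the modulo quantization of [11], [12].
- An agent can stop its experiment when the evidence crosses a threshold, as in Wald's sequential test and level-triggered estimation [13]. This removes the factor $\pi/2$ in variance that one-bit quantization of a fixed experiment loses [14].

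The pooled-data constant is only our benchmark, and we claim no novelty for it; see [15] for its analogue in a static model.

§II states the model and §III the algorithm. §IV proves the bounds, §V evaluates them on an example, and §VI concludes. The lemmas are proved in the Appendix.

## II. Problem Formulation and Objective

Agent $n\in\{1,\dots,M\}$ evolves as
$$x^{(n)}_{t+1}=A^{(n)}x^{(n)}_t+Bu^{(n)}_t+w^{(n)}_t,\qquad x_0^{(n)}=0,$$
with independent noises $w_t^{(n)}\sim\mathcal N(0,W)$ and stage cost $x^\top Qx+u^\top Ru$. The matrices $W,Q,R\succ0$ are known, and $\theta_n=(A^{(n)},B)$ is unknown. Unlike [6], we include process noise, without which finitely many state observations would identify a plant exactly. We also let each agent run its own gain.

We write $|\cdot|$ for the Euclidean or Frobenius norm. For stabilizable $\theta=(A,B)$, let $P$ be the stabilizing solution of the Riccati equation, and put
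$$\Psi=R+B^\top PB,\quad K=\Psi^{-1}B^\top PA,\quad F=A-BK,\quad \Sigma=F\Sigma F^\top+W.$$
These are smooth in $\theta$ by the implicit function theorem. A subscript $n$ denotes the value at $\theta_n$.

**Assumption 1** (Nominal model). A stabilizable pair $\theta_0=(A_0,B_0)$ with $A_0\neq0$ is known, and $|\theta_n-\theta_0|\le r$ for all $n$. □

For small $r$, the gain $K_0=K(\theta_0)$ stabilizes every agent. The radius does not shrink with $T$, so $K_0$ itself has linear worst-case regret. The common $B$ is what makes cooperation useful. If the input matrices also ranged independently over the ball, then under a product prior each agent could simulate all the others.

*Communication.* Between time steps, the server may poll agents for one bit at a time, and it broadcasts each answer. Whom it polls, and when, depends only on a public random seed and the earlier bits, so timing carries no information. An agent's inputs and bits may depend on its own history, the broadcast bits, and public and private seeds. Each agent is polled at most $b\ge1$ times over the whole horizon.

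*Regret.* The regret of the fleet is
$$\mathrm{Reg}_T=\sum_{n=1}^M\sum_{t<T}\mathbb E\,\big|\Psi_n^{1/2}\big(u_t^{(n)}+K_nx_t^{(n)}\big)\big|^2 .$$
By completion of squares, this is the expected total cost with terminal weights $P_n$, minus its optimum under known dynamics [2]. Define
$$\rho^-(M,b)=\lim_{r\downarrow0}\ \liminf_{T\to\infty}\ \inf_{\text{protocols}}\ \sup_{\text{fleets}}\ \frac{\mathrm{Reg}_T}{\sqrt{MT}},$$
where the supremum is over fleets satisfying Assumption 1. Define $\rho^+$ likewise with $\limsup$. Restricting the supremum to identical agents gives $\rho^\pm_{\rm id}\le\rho^\pm$. Our objective is to determine these numbers.

The perturbations $(XK,X)$ of $(A,B)$ are invisible under the optimal gain, yet they change it [1]. At any stabilizable $\theta$,
$$DK(\theta)[(XK,X)]=\Psi^{-1}X^\top PF.\tag{1}$$
Indeed, differentiating $P=Q+K^\top RK+F^\top PF$ and using $RK=B^\top PF$ gives $\dot P=F^\top\dot PF$, so $\dot P=0$. Differentiating $RK=B^\top PF$ then gives (1).

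From now on, $P,\Psi,F,\Sigma$ denote values at $\theta_0$. Let $\gamma_1,\dots,\gamma_{n_x}$ be the singular values of $\Gamma=W^{1/2}PF\Sigma^{1/2}$. Since $F=(I+B_0R^{-1}B_0^\top P)^{-1}A_0$, we have $\operatorname{rank}\Gamma=\operatorname{rank}A_0\ge1$.

Neither the $\gamma_i$ nor the regret constants depend on the state and input coordinates. We therefore assume
$$W=I,\qquad\Psi=I,\qquad\Gamma\Gamma^\top=\operatorname{diag}(\gamma_i^2).$$

## III. ProbeFedLQR Algorithm

The algorithm is built on a static *probing problem* with an unknown matrix $H\in\mathbb R^{n_x\times n_u}$. In each slot $t$, agent $n$ chooses a probe $a_t^{(n)}$ and observes
$$z_t^{(n)}=Ha_t^{(n)}+w_t^{(n)},\qquad w_t^{(n)}\sim\mathcal N(0,I).$$
The agents communicate as in §II, and each finally outputs an estimate $\hat H_n$. A *strategy* has a bounded number of slots and bounded probes. Its energy and loss are
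$$\mathsf E=\mathbb E\sum_{n,t}|a_t^{(n)}|^2,\qquad \mathsf L=\mathbb E\sum_n|\Gamma^\top(\hat H_n-H)|^2 .$$
The loss thus weights row $i$ of the error by $\gamma_i^2$.

A probe $\nu e_j$ gives a *reading* $H_{ij}+\mathcal N(0,\nu^{-2})$ of every entry in column $j$. We call a strategy *anchored* if two conditions hold. Each agent begins with the probes $\nu_0e_1,\dots,\nu_0e_{n_u}$ for a fixed $\nu_0>0$, and its output stays within a fixed distance of the resulting *anchor readings*.

Algorithm 1 runs such a strategy on the plants, with $H=T^{1/4}B$. It uses the safeguarded gain $\bar K(\theta)$, equal to $K(\theta)$ if $|\theta-\theta_0|\le2r$ and to $K_0$ otherwise. Least-squares estimates are projected onto a fixed ball containing all possible true values.

> **Algorithm 1: ProbeFedLQR** (every agent $n$, in parallel)
>
> 1. **Warm up** for $\lceil T^{2/5}\rceil$ steps with $u_t=-K_0x_t+\eta_t$, where $\eta_t\sim\mathcal N(0,I)$. Regress $x_{t+1}$ on $(x_t,\eta_t)$ to get an estimate $\tilde\theta_n$. Set $\tilde K_n=\bar K(\tilde\theta_n)$.
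> 2. **Identify the closed loop** for $\lceil T^{4/5}\rceil$ steps with $u_t=-\tilde K_nx_t$. Regress $x_{t+1}$ on $x_t$ to get $\hat F_n$.
> 3. **Probe and communicate.** Each slot lasts $\tau=\lceil T^{3/5}\rceil$ steps. To execute a probe $a$, apply $u_t=-\tilde K_nx_t+T^{1/4}\tau^{-1/2}a$, and give the strategy $z=\tau^{-1/2}\sum_{t\in\text{slot}}(x_{t+1}-\hat F_nx_t)$.
> 4. **Commit.** Set $\hat B_n=T^{-1/4}\hat H_n$ and use $\hat K_n=\bar K(\hat F_n+\hat B_n\tilde K_n,\hat B_n)$ until time $T$.

Our strategies transmit each entry $h$ of $H$ modulo a period $\Delta$. Let $[x]\in[-\Delta/2,\Delta/2)$ denote the residue of $x$. Each sender holds a reading $y\sim\mathcal N(h,\sigma^2)$. We use three subroutines.

**Bisect** ($k$ bits). Put $c_0=0$ and $\ell_j=(3/4)^j\Delta/2$. For $j=0,\dots,k-1$, one sender uploads the sign of $[y-c_j]$, and $c_{j+1}=c_j\pm\ell_j/2$ accordingly. Put $\omega=\ell_k+\sigma$.

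**Refine** ($k'$ bits from distinct senders). Each sender computes $X=[y-c_k]$ and uploads $\mathbf 1\{\zeta<X\}$. Here $\zeta$ is a fresh public variable with Cauchy density $f(\zeta)=\omega/(\pi(\omega^2+\zeta^2))$. The bit is decoded as
$$\hat X=\frac{\mathbf 1\{\zeta<X\}-\mathbf 1\{\zeta<0\}}{f(\zeta)}.$$
The output $\hat c$ is $c_k$ plus the average of the decoded values. Such random-threshold decoders are standard; see for example [16].

**Lift** (no bits). Given a public number $\hat c$, each agent outputs the point $\hat h$ of $\hat c+\Delta\mathbb Z$ nearest to its anchor reading.

## IV. Stability Analysis and Regret of ProbeFedLQR

We first show that control and probing can be converted into each other without losing a constant factor.

**Lemma 1** (Stability, and from probing to control). *Suppose an anchored strategy has energy at most $\mathsf E$ and loss at most $\mathsf L$ for every $H$. For small $r$, every gain used by Algorithm 1 stabilizes every agent, and each moment of the state is bounded uniformly in $t$ and $T$. After rescaling the probes, the algorithm gives*
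$$\rho^+\le2\sqrt{\mathsf E\mathsf L/M}.$$

In the next two lemmas, $H$ has independent entries, with law $\mathcal N(0,s_i^2)$ in row $i$. Energy and loss are averaged over this prior.

**Lemma 2** (From control to probing). *Fix any $s_1,\dots,s_{n_x}>0$.*

*(a) If $V>\sqrt M\rho^-$, some strategy with bounded outputs has $\mathsf E+\mathsf L\le V$.*

*(b) If $V>\sqrt M\rho^-_{\rm id}$, some strategy with bounded outputs has $\mathsf L\le V$ and $\mathsf E\le2V+2Mn_u\sum_i\gamma_i^2s_i^2$.*

Next we bound what the bits can convey, following the Fisher-information approach of [9]. The bounds in [9] concern samples from a fixed law. Here an agent designs its experiment adaptively and may spend very large energy on rare events, so we need a bound in terms of expected energy alone.

**Lemma 3** (Information in $b$ bits). *Let $\kappa_1=1$, and $\kappa_b=4b$ for $b\ge2$. Consider any strategy with bounded outputs.*

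*(a) There are $\beta_i\in[0,M-1]$ with $\sum_i\beta_i\le\kappa_bM$ such that*
$$\mathsf L\ge\sum_i\frac{M^2n_u^2\gamma_i^2}{(1+\beta_i)\mathsf E+Mn_u/s_i^2}.$$

*(b) If all $s_i$ equal $s$, then*
$$\mathsf L\ge Mn_us^2\exp\Big(-1-\frac{s^2\mathsf E}{Mn_u}\Big)\mathcal D_2,\qquad \mathcal D_2:=\min_{\beta_i\ge0,\ \sum\beta_i\le2Mb}\ \sum_i\gamma_i^22^{-\beta_i/n_u}.$$

The last lemma gives the accuracy of the subroutines. In the rest of this section, $c$ and $C$ are positive universal constants.

**Lemma 4** (Accuracy of the encoders). *For every $h\in\mathbb R$:*

*(a) Bisect gives $\|[h-c_k]\|_{L^6}\le C\omega$, even if senders repeat.*

*(b) Refine gives $\|[\hat c-h]\|_{L^2}\le C(\omega/\sqrt{k'}+\omega^2/\Delta)$, even if its readings were used in Bisect.*

*(c) If the anchor reading has variance $\sigma_0^2$ and is independent of $\hat c$, then Lift gives*
$$\|\hat h-h\|_{L^2}\le(1+4\sigma_0/\Delta)\,\|[\hat c-h]\|_{L^2}+7\sigma_0^2/\Delta.$$

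We can now state the trade-off. Define
$$g(\beta)=\min\{2^{\beta/n_u},\,1+\beta,\,M\},\qquad \mathcal D(\beta)=\min_{\beta_i\ge0,\ \sum\beta_i\le\beta}\ \sum_i\frac{\gamma_i^2}{g(\beta_i)}.$$
Here $g(\beta)$ describes the gain in precision, over learning alone, when the fleet spends $\beta$ bits on one row of $B$. It grows exponentially while quantization limits the accuracy, then linearly while the senders' noise limits it, and it saturates at $M$.

**Theorem 1** (Regret for every fleet size and bit budget). *For all $M,b\ge1$,*
$$\tfrac18\,n_u\sqrt{M\,\mathcal D(6Mb)}\ \le\ \rho^-\le\rho^+\ \le\ C\,n_u\sqrt{M\,\mathcal D(Mb/12)}.$$

*Proof. Lower bound.* Take all $s_i=s$. Each denominator in Lemma 3(a) is at most $(1+\beta_i)(\mathsf E+Mn_u/s^2)$. The arithmetic–geometric mean inequality gives
$$\mathsf E+\mathsf L\ge2Mn_u\sqrt{\mathcal D_1}-\frac{Mn_u}{s^2},\qquad\mathcal D_1:=\min_{0\le\beta_i\le M-1,\ \sum\beta_i\le\kappa_bM}\ \sum_i\frac{\gamma_i^2}{1+\beta_i}.$$
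Apply Lemma 2(a) and let $s\to\infty$. Bounding $\mathcal D_1$ once by $1+\beta_i\le M$ and once by Cauchy–Schwarz, we get
$$\rho^-\ge2n_u\sqrt{M\mathcal D_1}\ge2n_u\max\Big\{\|\Gamma\|_F,\ \frac{\|\Gamma\|_*}{\sqrt{\kappa_b+n_x/M}}\Big\}.\tag{2}$$

Next take $s^2=\mathcal D_2^{-1/2}$ in Lemma 3(b). Either $\mathsf E\ge Mn_u\sqrt{\mathcal D_2}$ or $\mathsf L\ge e^{-2}Mn_u\sqrt{\mathcal D_2}$. By Lemma 2(a), $\rho^-\ge e^{-2}n_u\sqrt{M\mathcal D_2}$.

Adding the two minimizing allocations shows that $\mathcal D(6Mb)\le\mathcal D_1+\mathcal D_2$. Since $\frac14+e^4<64$, the lower bound follows.

*Upper bound.* Assign to each column $j$ a team of $m=\max\{1,\lfloor M/n_u\rfloor\}$ agents. If $M\ge n_u$, take the teams disjoint. Otherwise let each agent serve in at most $\lceil n_u/M\rceil\le2n_u/M$ teams. In both cases, each team can send $\lfloor Mb/(2n_u)\rfloor$ bits, with its members speaking in cyclic order.

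Put $\alpha=\min\{M,n_u\}$, so that $M/2\le m\alpha\le M$. All agents take anchor readings with $\nu_0=1$. Each member of team $j$ then probes $\sqrt\alpha\,e_j$. Thus $\mathsf E\le2Mn_u$, and the senders have $\sigma^2=1/\alpha\le1$.

Let $(\beta_i)$ attain $\mathcal D(Mb/12)$, and put $k_i=\lfloor3\beta_i/n_u\rfloor$. If $k_i=0$, the agents estimate $H_{ij}$ by their anchor readings, with mean square error $1\le2/g(\beta_i)$.

If $k_i\ge1$, team $j$ runs Bisect with $k_i$ bits and $\Delta=2(4/3)^{k_i/2}$, and then Refine with $\min\{k_i,m\}$ bits. All agents apply Lift. A team uses at most $2\sum_ik_i\le Mb/(2n_u)$ bits, so the budget is respected. Here $\ell_{k_i}=(3/4)^{k_i/2}$ and $\omega\le2$. By Lemma 4, the mean square error is at most
$$C\Big((3/4)^{k_i}+\frac1{\alpha\min\{k_i,m\}}\Big).$$
We have $(3/4)^{k_i}\le\frac432^{-\beta_i/n_u}$ and $\alpha\min\{k_i,m\}\ge\frac12\min\{M,1+\beta_i\}$. The error is therefore at most $C/g(\beta_i)$.

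Summing gives $\mathsf L\le CMn_u\mathcal D(Mb/12)$, and Lemma 1 completes the proof. ∎

The formula simplifies once the fleet as a whole sends a logarithmic number of bits per parameter. This includes the regime $M\gtrsim d\log d$ of [6]. In this range the result also holds for identical agents.

**Corollary 1** (Critical message length). *If $Mb\ge96\,d\log_2(2n_u)$, then*
$$c\,n_u\Big(\|\Gamma\|_F+\frac{\|\Gamma\|_*}{\sqrt b}\Big)\le\rho^-_{\rm id}\le\rho^+\le C\,n_u\Big(\|\Gamma\|_F+\frac{\|\Gamma\|_*}{\sqrt b}\Big).$$

*Proof.* Put $\beta_0=4n_u\log_2(2n_u)$. The convex function $2^{\beta/n_u}-1-\beta$ vanishes at $0$ and is nonnegative at $\beta_0$, hence also beyond $\beta_0$. The allocation
$$\beta_i=\beta_0+\frac{Mb\,\gamma_i}{24\|\Gamma\|_*}$$
has total at most $Mb/12$. It gives $M\mathcal D(Mb/12)\le\|\Gamma\|_F^2+24\|\Gamma\|_*^2/b$, which proves the upper bound.

For the lower bound, put $\kappa=\kappa_b+n_x/M$. Consider the two choices
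$$U=\sqrt M\,n_u\|\Gamma\|_F,\quad s_i^2=\frac{n_u}U;\qquad\qquad U=\frac{\sqrt M\,n_u\|\Gamma\|_*}{\sqrt\kappa},\quad s_i^2=\frac{n_u\|\Gamma\|_*}{\kappa U\gamma_i}.$$
Rows with $\gamma_i=0$ get $s_i=1$ and are dropped from all sums. In both cases $Mn_u\sum_i\gamma_i^2s_i^2=U$.

In both cases Lemma 3(a) gives $\mathsf L\ge U^2/(\mathsf E+U)$. For the first choice, use $1+\beta_i\le M$. For the second, use Cauchy–Schwarz and $\sum_i(1+\beta_i)\le\kappa M$.

By Lemma 2(b), every $V>\sqrt M\rho_{\rm id}^-$ satisfies $V(2V+3U)\ge U^2$, so $V\ge U/4$. Therefore
$$\rho^-_{\rm id}\ge\tfrac14n_u\max\{\|\Gamma\|_F,\ \|\Gamma\|_*/\sqrt\kappa\}.\tag{3}$$
Finally, $\kappa\le5b$ because $Mb\ge n_x$. ∎

In this range, order $\|\Gamma\|_*^2/\|\Gamma\|_F^2$ bits per agent are thus necessary and sufficient to come within a constant factor of pooled data.

### A. The exact constant with one bit per agent

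**Theorem 2** (One bit versus pooled data). *For both signs,*
$$\lim_{M\to\infty}\rho^\pm(M,1)=2n_u\|\Gamma\|_*,\qquad\lim_{b\to\infty}\rho^\pm(M,b)=2n_u\|\Gamma\|_F\quad\text{for every }M.$$
*The second value is also the constant when all data are shared. In particular, one bit per agent is asymptotically lossless if and only if $\Gamma$ has rank one.*

*Proof.* The lower bounds follow from (2). The case of shared data is noted at the end of the proof of Lemma 3(a).

*One bit.* Constants in $O(\cdot)$ may depend on $\theta_0$, but not on $M$ or $H$. Put $\Delta=M^2$, $k=\lceil8\ln M\rceil$ and $\nu_0=M^{-1/4}$. For each entry $h=H_{ij}$ with $\gamma_i>0$, reserve $k$ *scouts* and
$$m_i=\Big\lfloor\frac{(M-dk)\gamma_i}{n_u\|\Gamma\|_*}\Big\rfloor$$
*testers*. All these groups are disjoint. Entries with $\gamma_i=0$ are estimated by the anchor readings.

The scouts probe $M^{1/4}e_j$ and run Bisect, sending one bit each. Since $\ell_k\le M^{-1/4}$, Lemma 4(a) shows that $\mu=[h-c_k]$ satisfies $\mathbb E\mu^6=O(M^{-3/2})$.

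Tester $n$ takes a fresh reading $h+\xi$ with amplitude $\nu_0$. It lets $c^{(n)}$ be the nearest point of $c_k+\Delta\mathbb Z$. The offset $\mu_n=h-c^{(n)}$ equals $\mu$ unless $|\mu+\xi|\ge\Delta/2$. By Markov's inequality, this has probability $O(M^{-7/2})$.

The tester now repeats the probe $\nu e_j$ with $\nu=M^{-1/2}$. Let $z_i$ be the $i$th coordinate of an observation. The numbers $\nu(z_i-\nu c^{(n)})$ are the increments, over time steps $\nu^2$, of a Brownian motion with drift $\mu_n$. The tester fills in the path with private Brownian bridges, whose law does not depend on the drift.

It stops probing after the slot in which the path leaves $(-1,1)$. Its bit $\chi_n\in\{\pm1\}$ is the exit side. If there is no exit within $M^3$ slots, it sets $\chi_n=1$. The server polls all testers after these $M^3$ slots.

For Brownian motion with drift $\mu_n$, the exit side has mean $\tanh\mu_n$, and the exit time has mean $\tanh(\mu_n)/\mu_n\le1$ (equal to $1$ at $\mu_n=0$). The test therefore has expected energy at most $1+1/M$, and it is cut off with probability at most $M^{-2}$.

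Let $\bar\chi$ be the average of the testers' bits, and put $\hat c=c_k+\bar\chi$. Given $c_k$ and the offsets, the bits are independent with variance at most $1$. Using $|\tanh\mu-\mu|\le|\mu|^3/3$, we obtain
$$\mathbb E\,[\hat c-h]^2\le\mathbb E(\bar\chi-\mu)^2\le\frac1{m_i}+C\big(\mathbb E\mu^6+\mathbb P(\mu_n\ne\mu)+M^{-4}\big)=\frac{1+o(1)}{m_i}.$$
By Lemma 4(c), the same bound holds for every agent after Lift. Hence
$$\mathsf L\le(1+o(1))\,Mn_u\sum_{\gamma_i>0}\frac{\gamma_i^2}{m_i}=(1+o(1))\,n_u^2\|\Gamma\|_*^2.$$
The scouts and the readings of amplitude $\nu_0$ use energy $O(\sqrt M\log M)$, so $\mathsf E\le(1+o(1))M$. Lemma 1 gives $\rho^+\le(2+o(1))n_u\|\Gamma\|_*$.

*Many bits.* Fix $M$. After the anchor probes, agent 1 probes each $e_j$ and uploads each reading modulo $\Delta$ to accuracy $1/\Delta$. All agents apply Lift. Let $\Delta\to\infty$ and then $\nu_0\to0$. The energy tends to $n_u$, and the loss bound from Lemma 4(c) tends to $Mn_u\|\Gamma\|_F^2$. Lemma 1 gives the claim. ∎

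## V. Numerical Illustration

The values below are computed from the theorems and are not simulations. Take $n_x=n_u$, $A_0=\frac32I$, $Q=\frac12I$ and $B_0=R=W=I$. Then $P=2I$, $F=\frac12I$ and $\Sigma=\frac43I$, so every $\gamma_i$ equals $2/\sqrt3$. The table gives the coefficient of $\sqrt{MT}$ in the minimax regret. The column without communication is $M$ copies of the case $M=1$.

| $n_x$ | $d$ | No communication | One bit per agent, $M\to\infty$ | Pooled data |
|---|---|---|---|---|
| 1 | 1 | $2.31\sqrt M$ | 2.31 | 2.31 |
| 3 | 9 | $12\sqrt M$ | 20.8 | 12 |
| 12 | 144 | $96\sqrt M$ | 332.6 | 96 |

The middle row has the dimensions of the experiments in [6]. In this example, a large fleet in which each agent sends a single bit is within a factor $\sqrt3$ of sharing all trajectories.

## VI. Conclusion

We characterized the regret of federated LQR for every fleet size and bit budget, up to universal factors, and found the exact large-fleet constant for one bit per agent. For large fleets, the required message length is the effective rank of $\Gamma$. It does not grow with the horizon and is at most the state dimension.

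The results are local, assume Gaussian noise, and let $T\to\infty$ before $M$. For exactly identical agents, Corollary 1 gives the correct order, but (3) and Theorem 2 locate the one-bit constant only within a factor of 8. We leave open that constant, the smallest budgets for identical agents, and finite-horizon versions.

## Appendix: Technical Details

### Proof of Lemma 1

Write $X=O_*(\epsilon_T)$ if $\|X\|_{L^p}=O(\epsilon_T)$ for every finite $p$, uniformly over fleets and times. The constants may depend on $\theta_0$, $r$, $M$ and the strategy.

*Stability.* We have $F^\top PF\prec P$. So for small $r$, the matrices $A-BK(\theta')$, with $(A,B)$ and $\theta'$ within $2r$ of $\theta_0$, contract the norm $(x^\top Px)^{1/2}$ by a common factor below one. Every closed loop in Algorithm 1 has this form. The added inputs are standard Gaussian or $O(T^{-1/20})$. Hence $x_t=O_*(1)$.

*Least squares.* Suppose $\phi_{t+1}=G\phi_t+\xi_t$ for $N$ steps. Assume that $G$ is bounded and fixed at the start, the $\xi_t$ are independent standard Gaussian, and $\phi_t=O_*(1)$. Burkholder's inequality gives $\sum\xi_t\phi_t^\top=O_*(\sqrt N)$ and
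$$\sum\phi_{t+1}\phi_{t+1}^\top\succeq\sum\big(\xi_t\xi_t^\top+G\phi_t\xi_t^\top+\xi_t\phi_t^\top G^\top\big)=NI+O_*(\sqrt N).$$
The Gram matrix therefore dominates $NI/2$, except with probability smaller than any power of $1/N$. So the projected least-squares error is $O_*(N^{-1/2})$.

Apply this with $\phi_t=(x_t,\eta_t)$ in Step 1 and $\phi_t=x_t$ in Step 2. With $\tilde F_n=A^{(n)}-B\tilde K_n$, we get
$$\tilde K_n-K_n=O_*(T^{-1/5}),\qquad\hat F_n-\tilde F_n=O_*(T^{-2/5}).$$
Steps 1 and 2 thus have regret $O(T^{2/5})$.

*Step 3.* Condition on Steps 1 and 2. Compare the true law with the law in which each closed loop $\tilde F_n$ is replaced by $\hat F_n$. Under the latter, the strategy faces exactly the probing problem with $H=T^{1/4}B$. The expected relative entropy of the true law with respect to it is
$$\tfrac12\sum_{n,t}\mathbb E|(\tilde F_n-\hat F_n)x_t^{(n)}|^2=O(\tau T^{-4/5})=o(1).$$
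By Pinsker's inequality, the total variation distance is $o(1)$.

Under the true law, $z-Ha=O_*(1+\sqrt\tau\,T^{-2/5})=O_*(1)$. Anchoring then gives $\hat H_n-H=O_*(1)$ under both laws. So the energy, the loss and $\mathbb E|\hat H_n-H|^2$ differ by $o(1)$ from their values in the probing problem.

In this step, $u_t+K_nx_t=T^{1/4}\tau^{-1/2}a+O_*(T^{-1/5})$ and $\Psi_n=I+O(r)$. Its regret is therefore at most $(\mathsf E+O(r)+o(1))\sqrt T$.

*Step 4.* Put $X=\hat B_n-B=O_*(T^{-1/4})$. The parameter error is
$$(X\tilde K_n+\hat F_n-\tilde F_n,\ X)=(XK_n,X)+O_*(T^{-2/5}).$$
The safeguard acts only when this error exceeds $r$. Hence the first-order expansion of $\bar K$ at $\theta_n$ has a globally quadratic remainder, and (1) gives
$$\hat K_n-K_n=T^{-1/4}\Psi_n^{-1}(\hat H_n-H)^\top P_nF_n+O_*(T^{-2/5}).$$
Let $\hat\Sigma_n=\Sigma+O(r)$ be the stationary state covariance under $\hat K_n$. Conditioning on the past, the regret of agent $n$ in this step is at most
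$$T\,\mathbb E|\Psi_n^{1/2}(\hat K_n-K_n)\hat\Sigma_n^{1/2}|^2+O(1)=\sqrt T\big(\mathbb E|\Gamma^\top(\hat H_n-H)|^2+O(r)+o(1)\big).$$
The constants in the $O(r)$ terms do not depend on $r$. Summing over steps and agents gives $\sqrt M\rho^+\le\mathsf E+\mathsf L$.

*Rescaling.* If all probes are multiplied by $\nu$, the strategy sees the matrix $\nu H$. Dividing its output by $\nu$ gives energy at most $\nu^2\mathsf E$ and loss at most $\mathsf L/\nu^2$. Optimizing over $\nu$ proves the lemma. ∎

### Proof of Lemma 2

*(a)* Choose $V'<V$, $r>0$, and protocols with worst-case regret at most $V'\sqrt T$ along a sequence $T\to\infty$. Draw $H$ from the prior, and draw independent standard Gaussian matrices $\Xi_n$. Set
$$B=B_0+T^{-1/4}H,\qquad A^{(n)}=A_0+T^{-1/4}HK_0+T^{-1/3}\Xi_n.$$
Let $\mathcal G$ be the event that $|H|$ and all $|\Xi_n|$ are at most $\log T$. Then $\mathbb P(\mathcal G^c)$ is smaller than any power of $1/T$. On $\mathcal G$, Assumption 1 holds for large $T$.

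*Simulation.* Fix an agent and drop its superscript. Put
$$v_t=u_t+K_0x_t,\qquad y_t=x_{t+1}-A_0x_t-B_0u_t=T^{-1/4}Hv_t+T^{-1/3}\Xi_nx_t+w_t.$$
With $\lambda=T^{2/3}$, define
$$G_t=\lambda I+\sum_{l<t}x_lx_l^\top,\qquad q_t=1+x_t^\top G_t^{-1}x_t,$$
$$D_t=\Big(\sum_{l<t}v_lx_l^\top\Big)G_t^{-1},\qquad\Phi_t=\Big(\sum_{l<t}y_lx_l^\top\Big)G_t^{-1}.$$
Condition on $H$, the seeds and the past of all agents. Inputs and bits are functions of the observed states and seeds, so the usual Gaussian regression posterior applies. The matrices $T^{-1/3}\Xi_n$ are independent across agents. Each has mean $\Phi_t-T^{-1/4}HD_t$ and independent Gaussian rows of covariance $G_t^{-1}$.

It follows that the recursive residuals [17]
$$a_t=T^{-1/4}\frac{v_t-D_tx_t}{\sqrt{q_t}},\qquad z_t=\frac{y_t-\Phi_tx_t}{\sqrt{q_t}}$$
satisfy $z_t=Ha_t+\mathcal N(0,I)$. The noise is independent of $H$ and the past, and independent across agents.

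An agent in the probing problem can therefore play $a_t$, recover $y_t$ and $x_{t+1}$ from $z_t$, and follow the control protocol. This reproduces the joint law of $H$, the trajectories and the bits exactly.

*Splitting the regret.* Completing the square, and induction on the number of terms, give for every matrix $D$
$$\sum_{t<T}|v_t-Dx_t|^2+\lambda|D|^2=\sum_{t<T}\frac{|v_t-D_tx_t|^2}{q_t}+|(D_T-D)G_T^{1/2}|^2.\tag{4}$$
Take $D=D_\star:=K_0-K_n$. The first sum becomes $\mathsf R_n:=\sum_t|u_t+K_nx_t|^2$. On $\mathcal G$ we have $\Psi_n=I+o(1)$, so
$$\sum_n\mathbb E[\mathsf R_n;\mathcal G]\le(V'+o(1))\sqrt T.$$
By (1), we also have $D_\star=-T^{-1/4}H^\top PF+O(T^{-1/3}\log T)$ on $\mathcal G$. Hence
$$\lambda|D_\star|^2=o(\sqrt T),\qquad T^{1/4}D_\star\Sigma^{1/2}=-H^\top\Gamma+o(1).$$

Let $\hat H_n$ be the least-norm minimizer of $|X^\top\Gamma+T^{1/4}D_T\Sigma^{1/2}|$ over $|X|\le\log T$. Projection onto a convex set is nonexpansive, so on $\mathcal G$
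$$|\Gamma^\top(\hat H_n-H)|\le T^{1/4}|(D_T-D_\star)\Sigma^{1/2}|+o(1).\tag{5}$$

To compare $G_T$ with $T\Sigma$, let $x^\circ_{t+1}=F_nx^\circ_t+w_t$ with $x_0^\circ=0$. On $\mathcal G$, uniform stability of $F_n$ gives $\sum_t|x_t-x_t^\circ|^2=O(\mathsf R_n)$. Given the parameters, the stable Gaussian process $x^\circ$ satisfies $\mathbb E|\sum_tx^\circ_tx_t^{\circ\top}-T\Sigma_n|^2=O(T)$. Moreover, $\Sigma_n=\Sigma+o(1)$.

Apply Markov's inequality at level $T^{3/4}$ to this deviation and to $\mathsf R_n$. We find that $G_T\succeq(1-o(1))T\Sigma$ on $\mathcal G$, outside an event of probability $O(T^{-1/4})$. On that exceptional event the loss is $O(\log^2T)$. The event $\mathcal G^c$ contributes $o(1)$ to the expected loss. Dividing (4) by $\sqrt T$ and using (5) now gives
$$\mathbb E\,\mathcal X+\mathsf L\le V'+o(1),\qquad\mathcal X:=\mathbf 1_{\mathcal G}\sum_{n,t}|a_t^{(n)}|^2.$$

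*Bounding the probes.* Since $\int_T^{T^2}\mathbb P(\mathcal X>x)\,dx=O(1)$, some $x\in[T,T^2]$ has $x\,\mathbb P(\mathcal X>x)=O(1/\log T)$. Let each agent replace by zero any probe that would take its energy above $x$.

With the same probing noise, the run changes only on $\mathcal G^c\cup\{\mathcal X>x\}$. There the total energy is at most $Mx$, so this event contributes $o(1)$ to the expected energy. It also contributes $o(1)$ to the loss, because $|\hat H_n|\le\log T$. For large $T$ we obtain a strategy with $\mathsf E+\mathsf L\le V$.

*(b)* Start from protocols for identical agents and set $\Xi_n=0$. Simulate with $a_t=T^{-1/4}v_t$ and $z_t=y_t$, and keep the same estimator. Identity (4) is algebraic, so dropping its first right-hand term gives $\mathsf L\le V'+o(1)$ as before.

For the energy, $\sum_t|v_t|^2\le2\mathsf R_n+2\sum_t|D_\star x_t|^2$. On $\mathcal G$, we have $\sum_t|D_\star(x_t-x_t^\circ)|^2=o(1)\,\mathsf R_n$ and
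$$\mathbb E\Big[\sum_t|D_\star x_t^\circ|^2\,\Big|\,H\Big]\le T|D_\star\Sigma_n^{1/2}|^2\le(1+o(1))\sqrt T\,\big(|\Gamma^\top H|+o(1)\big)^2.$$
Since $\mathbb E|\Gamma^\top H|^2=n_u\sum_i\gamma_i^2s_i^2$, we get $\mathbb E\mathcal X\le2V'+2Mn_u\sum_i\gamma_i^2s_i^2+o(1)$. Bound the probes as in (a). ∎

### Proof of Lemma 3

Reveal all seeds to all agents. Every conditioning below includes the seeds. Let $Y$ be the transcript of bits, and put
$$\mathsf E_n=\mathbb E\sum_t|a_t^{(n)}|^2,\qquad S_n=\sum_tw_t^{(n)}a_t^{(n)\top},\qquad Z_n=\mathbb E[S_n\mid H,Y].$$

*(a) Independence given the transcript.* Fix $H$ and a transcript $y$. The event $\{Y=y\}$ occurs exactly when each agent, fed the broadcasts in $y$, produces its own bits of $y$. It is thus an intersection of $M$ events, each depending on one agent's noise. On it, $S_n$ is a function of $y$ and agent $n$'s noise.

So the agents' noise sequences are independent given $(H,Y)$. In particular, conditioning further on the other agents' noises does not change $Z_n$.

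Given $H$, the $S_n$ are endpoints of centered, mutually orthogonal martingales. For $m\ne n$, conditional independence therefore gives
$$\mathbb E[Z_{n,ij}Z_{m,ij}\mid H]=\mathbb E[S_{n,ij}Z_{m,ij}\mid H]=\mathbb E[S_{n,ij}S_{m,ij}\mid H]=0.\tag{6}$$

*Information from one agent.* We claim that
$$\mathbb E|Z_n|^2\le\kappa_b\mathsf E_n.\tag{7}$$
Condition on $H$ and the other agents' noises. Then $Y$ is determined by agent $n$'s bits, so $Z_n$ takes at most $2^b$ values. Normalize the nonzero values to matrices $U_y$ with $|U_y|=1$. Since $\mathbb E|Z_n|^2=\mathbb E\langle S_n,Z_n\rangle$, Cauchy–Schwarz gives
$$\mathbb E|Z_n|^2\le\mathbb E\max_y\langle S_n,U_y\rangle^2.$$

If $b=1$, the two values are multiples of a single unit matrix $U$, because $Z_n$ has mean zero. Then $\mathbb E\langle S_n,U\rangle^2=\mathbb E\sum_t|Ua_t|^2\le\mathbb E\sum_t|a_t|^2$, which gives (7).

For $b\ge2$, we use the $\ell_p$ smoothing behind Nemirovski's inequality [18]. Put $p=2b$ and $\Pi(S)=\epsilon+\sum_y\langle S,U_y\rangle^p$, with $\epsilon>0$. By concavity of $x^{2/p}$ and Hölder's inequality, the Laplacian of $w\mapsto\Pi(S+wa^\top)^{2/p}$ is at most
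$$2(p-1)\,\Pi^{2/p-1}\sum_y\langle S+wa^\top,U_y\rangle^{p-2}|U_ya|^2\le2(p-1)(2^b)^{2/p}|a|^2\le8b|a|^2.$$
By the heat equation, for standard Gaussian $w$,
$$\mathbb E\,\Pi(S+wa^\top)^{2/p}\le\Pi(S)^{2/p}+4b|a|^2.$$
Sum over the slots and let $\epsilon\to0$. This gives $\mathbb E\max_y\langle S_n,U_y\rangle^2\le4b\,\mathbb E\sum_t|a_t|^2$, and (7) follows.

*Estimation error.* We use the van Trees argument [19]. The log-density of $H$ and all observations has derivative $\sum_mS_{m,ij}-H_{ij}/s_i^2$ in $H_{ij}$. The density is Gaussian in $H_{ij}$, so integration by parts gives
$$\mathbb E\Big[(\hat H_{n,ij}-H_{ij})\Big(\sum_mS_{m,ij}-H_{ij}/s_i^2\Big)\Big]=1.$$
Conditioning on $H$, $Y$ and agent $n$'s noise replaces $S_m$ by $Z_m$ for every $m\ne n$. By Cauchy–Schwarz and (6),
$$\mathbb E(\hat H_{n,ij}-H_{ij})^2\ge\Big(\mathbb ES_{n,ij}^2+\sum_{m\ne n}\mathbb EZ_{m,ij}^2+s_i^{-2}\Big)^{-1}.\tag{8}$$

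Put $J_i=\sum_{m,j}\mathbb EZ_{m,ij}^2$. We have $\sum_{n,j}\mathbb ES_{n,ij}^2=\mathsf E$, so $J_i\le\mathsf E$. By (7), $\sum_iJ_i\le\kappa_b\mathsf E$. Set $\beta_i=(M-1)J_i/\mathsf E$, or $\beta_i=0$ if $\mathsf E=0$.

For fixed $i$, the $Mn_u$ bracketed expressions in (8) sum to $(1+\beta_i)\mathsf E+Mn_u/s_i^2$. The arithmetic–harmonic mean inequality now gives (a).

If all data are shared, skip the replacement of $S_m$ by $Z_m$. The bound then holds with every $\beta_i=M-1$. The proof of Lemma 2 is unchanged, so $\rho^-\ge2n_u\|\Gamma\|_F$ in that case too.

*(b)* Let $\mathcal V$ consist of agent $n$'s observations and $Y$. Let $H_i$ be row $i$ of $H$, and let $I_i=I(H_i;\mathcal V)$ in nats. For any set $\mathcal I$ of rows, independence of the rows gives
$$\sum_{i\in\mathcal I}I_i\le I(H_{\mathcal I};\mathcal V\mid H_{\mathcal I^c}).$$

Let $\varphi$ be the standard normal density. Put $f_i(h)=\prod_t\varphi(z_{t,i}-h^\top a_t)$, and let $\bar f_i$ be its average over the prior. By the product form of $\{Y=y\}$, the density of $\mathcal V$ given $H$ is at most $\prod_if_i(H_i)$.

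There are at most $2^{Mb}$ transcripts. For each one, $a_t$ is a function of the earlier observations. Hence $2^{-Mb}\prod_{i\in\mathcal I}\bar f_i\prod_{i\notin\mathcal I}f_i(H_i)$ is a sub-probability density that does not depend on $H_{\mathcal I}$. Gibbs' inequality gives
$$I(H_{\mathcal I};\mathcal V\mid H_{\mathcal I^c})\le Mb\ln2+\sum_{i\in\mathcal I}\mathbb E\ln\frac{f_i(H_i)}{\bar f_i}.$$
With $\Lambda=\sum_ta_ta_t^\top$, Gaussian integration gives
$$\bar f_i=\det(I+s^2\Lambda)^{-1/2}\max_hf_i(h)e^{-|h|^2/(2s^2)}.$$
Take $h=H_i$ and use $\ln\det(I+s^2\Lambda)\le s^2\operatorname{tr}\Lambda$. Each expectation in the sum is then at most $\iota:=(s^2\mathsf E_n+n_u)/2$.

Choose $\mathcal I=\{i:I_i>\iota\}$. It follows that the numbers $\beta_i=2(I_i-\iota)_+/\ln2$ sum to at most $2Mb$. The Gaussian rate–distortion bound [20] states that $\mathbb E|\hat H_{n,i}-H_i|^2\ge n_us^2e^{-2I_i/n_u}$. So agent $n$'s loss is at least
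$$n_us^2e^{-1-s^2\mathsf E_n/n_u}\,\mathcal D_2.$$
Sum over $n$ and apply Jensen's inequality. ∎

### Proof of Lemma 4

*(a)* Measure distances on the circle $\mathbb R/\Delta\mathbb Z$, and let $\xi_j$ be the noise in the reading used at step $j$. Suppose $c_j$ is within $\ell_j$ of $h$, and $|\xi_j|\le\ell_j/8$. Then $c_j$ is within $9\ell_j/8$ of the reading, so $c_{j+1}$ is within $5\ell_j/8$ of the reading. Thus $c_{j+1}$ is within $3\ell_j/4=\ell_{j+1}$ of $h$.

If $j$ is the first step with $|\xi_j|>\ell_j/8$, the final error is at most $\ell_j+\sum_{l\ge j}\ell_l/2=3\ell_j$. With $\xi\sim\mathcal N(0,\sigma^2)$, summing a geometric series gives
$$\mathbb E\,[h-c_k]^6\le\ell_k^6+3^6\,\mathbb E\sum_j\ell_j^6\,\mathbf 1\{\ell_j<8|\xi|\}\le\ell_k^6+C\sigma^6.$$

*(b)* Let $\mu=[h-c_k]$. A sender with noise $\xi$ has $X=[\mu+\xi]$, so $|X|\le|\mu+\xi|$. Also, $X=\mu+\xi$ unless $|\mu+\xi|\ge\Delta/2$. Hence $|X-\mu-\xi|\le4(\mu+\xi)^2/\Delta$. Integrating over $\zeta$ gives
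$$\mathbb E[\hat X\mid X]=X,\qquad\mathbb E[\hat X^2\mid X]=\pi\Big(\omega|X|+\frac{|X|^3}{3\omega}\Big).$$
By (a), $\mathbb E\hat X^2\le C\omega^2$.

Modulo $\Delta$, the error $\hat c-h$ is the average over the senders of
$$(\hat X-X)+\xi+(X-\mu-\xi).$$
The first terms are centered and independent given all readings. The second terms are centered and independent. The three averages therefore have $L^2$ norms at most $C\omega/\sqrt{k'}$, $\sigma/\sqrt{k'}$ and $C\omega^2/\Delta$.

*(c)* Put $\epsilon=[\hat c-h]$, and let the anchor reading be $h+\xi$. If $|\epsilon-\xi|<\Delta/2$, then $\hat h=h+\epsilon$. In every case $\hat h$ is at least as close to the reading as $h+\epsilon$ is, so $|\hat h-h|\le|\epsilon|+2|\xi|$. Hence
$$|\hat h-h|\le|\epsilon|+4|\xi|(|\epsilon|+|\xi|)/\Delta.$$
Take $L^2$ norms, using independence and $4\|\xi^2\|_{L^2}=4\sqrt3\,\sigma_0^2\le7\sigma_0^2$. ∎
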